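\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\real}{\operatorname{Re}}

\title{A Finite-Dimensional Proof of the Bai--Pollicott Algorithm\\ for Markovian Products of Positive Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bai--Pollicott algorithm estimates a top Lyapunov exponent from the eigenvalues of the matrix products of length at most $n$. We give a short proof that it converges, with error $O(r^{n^{1+1/(d-1)}})$ for some $r<1$, for finitely many strictly positive $d\times d$ matrices ($d\ge2$) chosen by a primitive Markov chain. This contains the theorem of Wang and Steinsaltz \cite{WS}. In place of transfer operators on spaces of analytic functions, the proof uses a deformation to a matrix of rank one and Schwarz's lemma.
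\end{abstract}

\section{Introduction}
\subsection{Background}

Let $S_n$ be the product of the first $n$ terms of a random sequence of $d\times d$ matrices. Its growth is measured by the top \emph{Lyapunov exponent}
\begin{equation}\label{eq:gamma}
\gamma:=\lim_{n\to\infty}\frac1n\mE[\log\|S_n\|].
\end{equation}
For stationary ergodic sequences with a logarithmic moment, this is also the almost sure growth rate \cite{FK}. It is seldom known in closed form.

For independent positive matrices, Bai \cite{Bai} and Pollicott \cite{Pollicott} refined the cycle expansion of Mainieri \cite{Mainieri} into a super-exponentially convergent algorithm. One builds a power series $\sum_n a_n(t)z^n$ from the finite products, and truncates the two sums in
\begin{equation}\label{eq:formula}
\gamma=\frac{\sum_{n\ge1}a_n'(0)}{\sum_{n\ge1}n\,a_n(0)}.
\end{equation}
Wang and Steinsaltz \cite[Theorem 5.4 and Remark 5.5]{WS} extended the formula and its rate of convergence to Markovian products in every dimension.

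The proofs known to us all identify this power series with the Fredholm determinant of an operator on an infinite-dimensional space. In \cite{Pollicott,WS} it is a Banach space of analytic functions, and the argument rests on the work of Grothendieck \cite{Grothendieck} and Ruelle \cite{Ruelle}. Hilbert spaces give a lighter route. Jurga and Morris \cite{JM} use a Hardy space for independent $2\times2$ matrices, and obtain explicit constants. Morris \cite{Morris} uses a Bergman space for the generalised Lyapunov exponent of dominated matrices in any dimension. Piraino \cite{Piraino} extends the operator method to Gibbs measures and to cocycles that are not locally constant, with a slower rate. On either kind of space, the route to \eqref{eq:formula} requires
\begin{itemize}[itemsep=0mm]
\item nuclearity of the operator, or decay of its singular values as in \cite{BJ};
\item the theory of infinite determinants, and a fixed-point formula for the trace;
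\item a spectral gap for the operator, and analytic perturbation of its top eigenvalue.
\end{itemize}

The proof below uses none of these. We deform all the matrices, with a parameter $u$ in the unit disc, so that at $u=0$ they become one and the same matrix of rank one. The deformed coefficient $a_n$ is at most $K^n$ on a smaller disc, by the triangle inequality. It vanishes at $u=0$ to order at least a constant times $n^{1+1/(d-1)}$ for large $n$, as one sees from the columns of a finite matrix. Schwarz's lemma turns these two facts into super-exponential decay. Formula \eqref{eq:formula} then follows from Abel's limit theorem.

Several ingredients are borrowed. Interpolating from a constant matrix through a zero-free neighbourhood of $[0,1]$ is the method of Barvinok \cite{Barvinok}, and Regts \cite{Regts} derives decay of correlations from absence of zeros in the same spirit as our Lemma~\ref{lm:gap}. The complex cone in Section~\ref{sec:deform} is due to Rugh \cite{Rugh}, whose theory also gives spectral gaps for complex perturbations of positive matrices. The reduction to finite matrices at integer $t$ is the replica trick (see \cite{Vanneste}). Bounding the order of a determinant column by column is the device of Dwork \cite{Dwork} and Serre \cite{Serre} in $p$-adic analysis. Our contribution is to combine these ideas into a direct estimate of $a_n$. No result of these papers is assumed.

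\subsection{Basic definitions and structure of the paper}

Fix $d\ge2$ and $d\times d$ matrices $M_1,\dots,M_k$ with strictly positive entries. (For $d=1$ see Remark~\ref{rmk:d1}.) Let $X_0,X_1,\dots$ be a Markov chain on $\{1,\dots,k\}$ with any initial distribution $\mathbf p_0$ and transition matrix $P=(p_{ij})$, and put $S_n=M_{X_n}\cdots M_{X_1}$. We assume that $P$ is \emph{primitive}, meaning that some power of it is strictly positive. Then $(P^n)_{ij}\to q_j>0$ exponentially fast, where $(q_j)$ is the stationary distribution. The further assumptions of \cite{WS}, that $P$ is strictly positive and the $M_i$ are invertible, will not be needed.

For a word $w=(i_1,\dots,i_n)$ of length $|w|=n\ge1$, write
\[
S_w=M_{i_n}\cdots M_{i_1},\qquad p^*_w=p_{i_1i_2}\cdots p_{i_{n-1}i_n}p_{i_ni_1},
\]
so that $\sum_{|w|=n}p_w^*=\tr P^n\le k$. List the eigenvalues $\lambda_{w,1},\dots,\lambda_{w,d}$ of $S_w$ with multiplicity, in order of decreasing modulus. By Perron's theorem $\lambda_{w,1}>|\lambda_{w,2}|$. For $t\in\C$ put
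\begin{equation}\label{eq:T}
T_n(t)=\sum_{|w|=n}p_w^*\frac{\lambda_{w,1}^t}{\Delta_w},\qquad\text{where }\
\Delta_w=\prod_{j=2}^d\Bigl(1-\frac{\lambda_{w,j}}{\lambda_{w,1}}\Bigr)>0 .
\end{equation}
This is the sum written $\tr(\mathcal L_t^n)$ in \cite[Theorem 5.3 and Lemma 6.1]{WS}. The coefficients of the algorithm are defined by the identity of formal power series
\begin{equation}\label{eq:gen}
\sum_{n\ge0}a_n(t)z^n=\exp\Bigl(-\sum_{n\ge1}T_n(t)\frac{z^n}{n}\Bigr).
\end{equation}
Thus $a_0=1$ and, with $n_1,\dots,n_l$ ranging over positive integers,
\begin{equation}\label{eq:an}
a_n(t)=\sum_{l=1}^n\frac{(-1)^l}{l!}\sum_{n_1+\dots+n_l=n}\frac{T_{n_1}(t)\cdots T_{n_l}(t)}{n_1\cdots n_l}.
\end{equation}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\bone$ for the column vector of ones, and $\sigma(S)=\bone^TS\bone$ for the sum of the entries of $S$. The open unit disc is $\D$. We use Schwarz's lemma in two textbook forms, the second being the Borel--Carath\'eodory inequality.
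\begin{enumerate}[label=(S\arabic*),itemsep=0mm]
\item\label{S1} If a scalar or matrix function $F$ is holomorphic with $\|F\|\le B$ on $|u|<\rho$, and $F(u)=O(u^\nu)$ as $u\to0$, then $\|F(u)\|\le B(|u|/\rho)^\nu$.
\item\label{S2} If $F$ is holomorphic on $\D$ with $F(0)=0$ and $\real F\le B$, then $|F(u)|\le 2B|u|/(1-|u|)$.
\end{enumerate}

Section~\ref{sec:deform} constructs the deformation. Section~\ref{sec:coeff} proves that the coefficients decay. The algorithm is stated and proved in Section~\ref{sec:alg}, as Theorem~\ref{thm:main}.

\section{Deformation to Rank One}\label{sec:deform}

The aim of this section is to join the $M_i$ to the rank-one projection $R=\frac1d\bone\bone^T$ through complex matrices, in such a way that every product keeps a dominant eigenvalue. We first show that there is little cancellation among the entries of a product.

\begin{lemma}\label{lm:cone}
There are $c>0$ and a bounded open rectangle $\Omega\subset\C$ containing $[0,1]$ such that every product $S$ of $n\ge1$ matrices of the form $(1-\varepsilon)R+\varepsilon M_i$, with $\varepsilon\in\Omega$, satisfies
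\[
c^n\le\|S\|\le|\sigma(S)|.
\]
\end{lemma}

\begin{proof}
Let $\cone=\{x\in\C^d:\real(x_j\overline{x_l})\ge0\text{ for all }j,l\}$. This closed cone contains $\bone$ and the standard basis vectors $e_j$. Expanding the square shows that
\begin{equation}\label{eq:sum}
\|x\|^2\le|\bone^Tx|^2,\qquad x\in\cone.
\end{equation}
Choose $c>0$ so that all entries of $R,M_1,\dots,M_k$ are at least $2c$. Let $A$ be $(1-\varepsilon)R+\varepsilon M_i$ or its transpose. For $\varepsilon\in[0,1]$, $x\in\cone$ and all $j,l$,
\[
\real\bigl((Ax)_j\overline{(Ax)_l}\bigr)=\sum_{j',l'}A_{jj'}A_{ll'}\real(x_{j'}\overline{x_{l'}})\ge4c^2\|x\|^2 .
\]
The unit vectors of $\cone$ form a compact set, so the left side remains at least $c^2\|x\|^2$ for all $\varepsilon$ in some open rectangle $\Omega\supset[0,1]$. For these $\varepsilon$ we therefore have $A\cone\subset\cone$, and $\|Ax\|\ge c\|x\|$ on $\cone$. In particular $\|S\|\ge\|Se_1\|\ge c^n$. Moreover $Se_j$ and $S^T\bone$ lie in $\cone$, so two applications of \eqref{eq:sum} give
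\[
\|S\|^2\le\sum_j\|Se_j\|^2\le\sum_j|\bone^TSe_j|^2=\|S^T\bone\|^2\le|\sigma(S)|^2.\qedhere
\]
\end{proof}

Take a conformal bijection $h:\D\to\Omega$ with $h(0)=0$, rotated so that $\theta:=h^{-1}(1)\in(0,1)$. Put
\[
M_i(u)=(1-h(u))R+h(u)M_i,\qquad u\in\D .
\]
Then $M_i(0)=R$ and $M_i(\theta)=M_i$. Let $S_w(u)$, $\lambda_{w,j}(u)$ and $\Delta_w(u)$ be the quantities of the introduction formed from these matrices.

\begin{lemma}\label{lm:gap}
There is a constant $C$ such that the following hold for all $n\ge1$, all words $w$ of length $n$, and all $u\in\D$.
\begin{enumerate}[label=(\alph*),itemsep=0mm]
\item $\lambda_{w,1}(u)\ne0$, and $|\lambda_{w,j}(u)/\lambda_{w,1}(u)|\le|u|^n$ for $2\le j\le d$.
\item $\Delta_w(u)$ is holomorphic in $u$, and $|\Delta_w(u)|\ge(1-|u|)^{d-1}$.
\item $\lambda_{w,1}(u)=e^{\ell_w(u)}$, where $\ell_w$ is holomorphic, $\ell_w(0)=0$, $\ell_w(\theta)$ is real, and $|\ell_w(u)|\le Cn/(1-|u|)$.
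\end{enumerate}
\end{lemma}

\begin{proof}
Recall that the exterior square $\Lambda^2S$, the matrix of $2\times2$ minors of $S$, is multiplicative in $S$ and has norm at most $\|S\|^2$. Its eigenvalues are the products of pairs of eigenvalues of $S$. Since $\Lambda^2R=0$, each of the $n$ factors of $\Lambda^2S_w(u)$ is $O(u)$. By Lemma~\ref{lm:cone}, the function $\Lambda^2S_w(u)/\sigma(S_w(u))^2$ is holomorphic on $\D$ with norm at most $1$. Hence \ref{S1} gives
\[
|\lambda_{w,1}(u)\lambda_{w,2}(u)|\le\|\Lambda^2S_w(u)\|\le|u|^n|\sigma(S_w(u))|^2\le d^2|u|^n\|S_w(u)\|^2 .
\]
Apply this to the word $w$ repeated $m$ times, take $m$-th roots, and let $m\to\infty$. The spectral radius formula says that $\|S_w(u)^m\|^{1/m}\to|\lambda_{w,1}(u)|$, and this limit is at least $c^n$ by Lemma~\ref{lm:cone}. This proves (a).

By (a), $\lambda_{w,1}(u)$ is a simple and strictly dominant root of the characteristic polynomial $\chi_u$ of $S_w(u)$. It is therefore holomorphic in $u$, and so is $\Delta_w(u)=\chi_u'(\lambda_{w,1}(u))/\lambda_{w,1}(u)^{d-1}$. The bound in (b) follows from (a).

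As $S_w(0)=R$, we have $\lambda_{w,1}(0)=1$. So the zero-free function $\lambda_{w,1}(u)$ has a holomorphic logarithm $\ell_w$ on $\D$ with $\ell_w(0)=0$. Along the path $h^{-1}([0,1])$ from $0$ to $\theta$ the matrices are positive, so $\lambda_{w,1}(u)>0$ and $\ell_w$ stays real. Finally, $\real\ell_w\le n\log\sup_{i,u}\|M_i(u)\|$, and \ref{S2} completes the proof of (c).
\end{proof}

\section{Decay of the Coefficients}\label{sec:coeff}

We now deform the coefficients themselves. Put
\[
T_n(t,u)=\sum_{|w|=n}p_w^*\frac{e^{t\ell_w(u)}}{\Delta_w(u)},
\]
and define $a_n(t,u)$ from these by \eqref{eq:an}. By Lemma~\ref{lm:gap}, $a_n(t,u)$ is holomorphic on $\C\times\D$, and $a_n(t,\theta)=a_n(t)$. The next lemma accounts for all the cancellation in \eqref{eq:an} that we need.

\begin{lemma}\label{lm:order}
Let $n\ge1$, and put $m=\lfloor(n/(2k))^{1/(d-1)}\rfloor$ and $\nu_n=m\lceil n/2\rceil$. Then for every $t\in\C$,
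\[
a_n(t,u)=O(u^{\nu_n})\quad\text{as }u\to0 .
\]
\end{lemma}

\begin{proof}
Because $\ell_w(0)=0$, each Taylor coefficient of $e^{t\ell_w(u)}$ at $u=0$ is a polynomial in $t$. The same is then true of $a_n(t,u)$. A polynomial with infinitely many zeros vanishes identically, so it suffices to treat the case where $t=N$ is an integer with $N\ge\nu_n$. Only orders of vanishing matter here, and the implied constants may depend on $n$ and $N$.

Let $V$ be the finite-dimensional space of homogeneous polynomials of degree $N$ on $\C^d$. Suppose $S$ has eigenvalues $\lambda_1\ne0,\lambda_2,\dots,\lambda_d$. In coordinates that make $S$ triangular, the substitution $f\mapsto f\circ S$ is triangular in the lexicographically ordered monomial basis of $V$. Its trace is thus
\[
\sum_{\alpha_1+\dots+\alpha_d=N}\lambda_1^{\alpha_1}\cdots\lambda_d^{\alpha_d}
=\lambda_1^N\sum_{\alpha_2+\dots+\alpha_d\le N}\ \prod_{j=2}^d\Bigl(\frac{\lambda_j}{\lambda_1}\Bigr)^{\alpha_j}.
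\]
The last sum is a truncated product of geometric series. For $S=S_w(u)$ the ratios have modulus at most $|u|$ by Lemma~\ref{lm:gap}(a), so the trace equals $\lambda_{w,1}(u)^N/\Delta_w(u)+O(u^{N+1})$.

Define a linear map $L=L(u)$ on $k$-tuples $f=(f_1,\dots,f_k)\in V^k$ by
\[
(Lf)_i=\sum_{j=1}^kp_{ij}\,f_j\circ M_j(u).
\]
Its powers are given by
\[
(L^sf)_{i_0}=\sum_{w=(i_1,\dots,i_s)}p_{i_0i_1}\cdots p_{i_{s-1}i_s}\,f_{i_s}\circ S_w(u).
\]
The terms contributing to the trace have $i_0=i_s$, and so have weight $p_w^*$. Hence $\tr L^s=T_s(N,u)+O(u^{N+1})$ for each $s\ge1$. Comparing \eqref{eq:gen} with the identity $\det(I-zL)=\exp(-\sum_s z^s\tr L^s/s)$ for finite matrices, we get
\begin{equation}\label{eq:minors}
a_n(N,u)=(-1)^n\bigl(\text{sum of the principal $n\times n$ minors of }L\bigr)+O(u^{N+1}).
\end{equation}

We compute the minors in the basis of $V^k$ whose elements have a monomial $y_1^{\alpha_1}\cdots y_d^{\alpha_d}$ in one slot and zero elsewhere, where $y_1=x_1$ and $y_l=x_l-x_1$ for $l\ge2$. The forms $y_2,\dots,y_d$ vanish on the range of $R$, so $y_l\circ M_j(u)=O(u)$ for $l\ge2$. The column of $L$ belonging to such a basis element is therefore $O(u^{\alpha_2+\dots+\alpha_d})$. At most $km^{d-1}\le n/2$ basis elements have $\alpha_2+\dots+\alpha_d<m$. So every $n\times n$ minor has at least $\lceil n/2\rceil$ columns that are $O(u^m)$, and the right side of \eqref{eq:minors} is $O(u^{\nu_n})$.
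\end{proof}

\begin{thm}\label{thm:decay}
There is $r_0\in(0,1)$ such that $\sup_{|t|\le1}|a_n(t)|$ and $|a_n'(0)|$ are $O(r_0^{n^{1+1/(d-1)}})$ as $n\to\infty$.
\end{thm}

\begin{proof}
Fix $\rho\in(\theta,1)$, and let $|t|\le1$ and $|u|\le\rho$. By Lemma~\ref{lm:gap}(b) and (c), there is a constant $K$ with
\[
|T_n(t,u)|\le k(1-\rho)^{1-d}e^{Cn/(1-\rho)}\le K^n,\qquad n\ge1 .
\]
By \eqref{eq:an}, $|a_n(t,u)|$ is then at most the coefficient of $z^n$ in $\exp(\sum_sK^sz^s/s)=(1-Kz)^{-1}$, which is $K^n$. Lemma~\ref{lm:order} and \ref{S1} now give
\[
|a_n(t)|=|a_n(t,\theta)|\le K^n(\theta/\rho)^{\nu_n}.
\]
Since $\nu_n\sim\frac12(2k)^{-1/(d-1)}n^{1+1/(d-1)}$, this proves the first bound. The second follows from Cauchy's estimate on $|t|=1$.
\end{proof}

\section{The Lyapunov Exponent and the Bai--Pollicott Algorithm}\label{sec:alg}

Both series in \eqref{eq:formula} are now known to converge, and it remains to identify their ratio. We begin by checking that cyclic words give the same growth rate as the Markov chain.

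\begin{lemma}\label{lm:cyclic}
The limit \eqref{eq:gamma} exists, is finite, does not depend on $\mathbf p_0$, and satisfies
\[
\gamma=\lim_{n\to\infty}\frac1n\sum_{|w|=n}p_w^*\log\lambda_{w,1}.
\]
\end{lemma}

\begin{proof}
On positive matrices $\sigma$ agrees with a submultiplicative norm, so we may use it in \eqref{eq:gamma}. Choose $B>1$ so that the entries of $S_w$ lie in $[B^{-|w|},B^{|w|}]$ for every $w$. For $v=(j_1,\dots,j_m)$ let $\pi_v=q_{j_1}p_{j_1j_2}\cdots p_{j_{m-1}j_m}$ be its stationary probability, and put $E_m=\sum_{|v|=m}\pi_v\log\sigma(S_v)$. This sequence is subadditive and $O(m)$, so $E_m/m$ has a finite limit by Fekete's lemma.

Split a word $w$ of length $n\ge2$ into its first $s=\lfloor\sqrt n\rfloor$ letters and a remainder $v=(j_1,\dots,j_m)$. Entrywise,
\[
B^{-s}S_v\bone\bone^T\le S_w\le B^sS_v\bone\bone^T .
\]
The rank-one matrix $S_v\bone\bone^T$ has spectral radius $\sigma(S_v)$ and entry sum $d\sigma(S_v)$. Both quantities are monotone on positive matrices, so $\log\lambda_{w,1}$ and $\log\sigma(S_w)$ are each $\log\sigma(S_v)+O(s)$.

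Summing $p_w^*$ and $\mP((X_1,\dots,X_n)=w)$ over the first $s$ letters gives, respectively,
\[
\frac{(P^{s+1})_{j_mj_1}}{q_{j_1}}\,\pi_v\qquad\text{and}\qquad\frac{(\mathbf p_0P^{s+1})_{j_1}}{q_{j_1}}\,\pi_v .
\]
Each is $(1+o(1))\pi_v$, uniformly in $v$. As $\log\sigma(S_v)=O(n)$, both $\sum_{|w|=n}p_w^*\log\lambda_{w,1}$ and $\mE[\log\sigma(S_n)]$ equal $E_{n-s}+o(n)$. Dividing by $n$ proves the lemma.
\end{proof}

\begin{thm}\label{thm:main}
Let $M_1,\dots,M_k$ be $d\times d$ matrices with strictly positive entries, where $d\ge2$. Let $\gamma$ be the Lyapunov exponent of their Markovian product, for a primitive stochastic matrix $P$ and any initial distribution. With $a_n(t)$ given by \eqref{eq:T} and \eqref{eq:an},
\[
\gamma=\frac{\sum_{n=1}^\infty a_n'(0)}{\sum_{n=1}^\infty n\,a_n(0)},
\]
where both series converge absolutely and the denominator is not zero. The estimates
\[
\gamma^{(n)}=\frac{\sum_{j=1}^na_j'(0)}{\sum_{j=1}^nj\,a_j(0)}
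\]
are defined for all large $n$, and $|\gamma^{(n)}-\gamma|=O(r^{n^{1+1/(d-1)}})$ for some $r\in(0,1)$. Their terms are
\begin{align*}
a_n(0)&=\sum_{l=1}^n\frac{(-1)^l}{l!}\sum_{n_1+\dots+n_l=n}\tau(n_1)\cdots\tau(n_l),\\
a_n'(0)&=\sum_{l=1}^n\frac{(-1)^l}{l!}\sum_{n_1+\dots+n_l=n}\tau(n_1)\cdots\tau(n_l)\bigl(\delta(n_1)+\dots+\delta(n_l)\bigr),
\end{align*}
where
\[
\tau(n)=\frac1n\sum_{|w|=n}\frac{p_w^*}{\Delta_w},\qquad
\delta(n)=\frac1{n\tau(n)}\sum_{|w|=n}\frac{p_w^*\log\lambda_{w,1}}{\Delta_w}.
\]
If $\tau(n)=0$, which cannot happen for strictly positive $P$, we set $\delta(n)=0$.
\end{thm}

\begin{proof}
Lemma~\ref{lm:gap}(a) at $u=\theta$ gives $1/\Delta_w=1+O(\theta^n)$, uniformly over $|w|=n$. Hence $T_n(0)=(1+O(\theta^n))\tr P^n$ tends to $1$ exponentially fast, and
\[
H(z):=\sum_{n\ge1}\frac{T_n(0)-1}{n}z^n
\]
converges in a disc of radius greater than $1$. Since $\log\lambda_{w,1}=O(n)$, the same estimate and Lemma~\ref{lm:cyclic} give $b_n:=T_n'(0)/n\to\gamma$.

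By Theorem~\ref{thm:decay}, the functions $f(z)=\sum_{n\ge0}a_n(0)z^n$ and $g(z)=\sum_{n\ge1}a_n'(0)z^n$ are entire. At $t=0$, the formal identity \eqref{eq:gen} and its derivative in $t$ read
\[
f(z)=(1-z)e^{-H(z)},\qquad g(z)=-e^{-H(z)}(1-z)\sum_{n\ge1}b_nz^n .
\]
All these series converge for $|z|<1$, so the identities hold there as identities of functions. By Abel's theorem, $(1-z)\sum_n b_nz^n\to\gamma$ as $z\uparrow1$. Therefore
\[
\sum_{n\ge1}n\,a_n(0)=f'(1)=-e^{-H(1)}\ne0,\qquad\sum_{n\ge1}a_n'(0)=g(1)=-\gamma e^{-H(1)},
\]
which is the formula for $\gamma$.

For any $r\in(r_0,1)$, Theorem~\ref{thm:decay} shows that the tails of these two series beyond the $n$-th term are $O(r^{n^{1+1/(d-1)}})$. As $f'(1)\ne0$, the same bound holds for $\gamma^{(n)}-\gamma$.

Finally, $T_n(0)/n=\tau(n)$ and $T_n'(0)/n=\tau(n)\delta(n)$. This includes the case $\tau(n)=0$, in which every $p_w^*$ with $|w|=n$ is zero. The expressions for $a_n(0)$ and $a_n'(0)$ follow from \eqref{eq:an} and the product rule.
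\end{proof}

\begin{rmk}\label{rmk:d1}
When $d=1$ we have $\Delta_w=1$, and \eqref{eq:gen} is the polynomial $\det(I-zQ_t)$, where $Q_t$ is the $k\times k$ matrix $(p_{ij}M_j^t)$. So $a_n=0$ for $n>k$, and the argument of this section gives $\gamma^{(n)}=\gamma$ for all $n\ge k$.
\end{rmk}

\begin{rmk}
The spectral theorems for transfer operators, through which \cite{WS} reaches the algorithm, are neither used nor reproved here. Their consequence for the function $D(z,t)=\sum_na_n(t)z^n$ can, however, be read off. By Theorem~\ref{thm:decay}, $D$ is holomorphic on $\C\times\D$. By the last proof, $z=1$ is a simple zero of $D(\cdot,0)$, and its only zero in a disc of radius greater than $1$. Rouch\'e's theorem and the implicit function theorem then show that, for small $t$, the zero of least modulus is $1/\beta(t)$, where $\beta$ is holomorphic, $\beta(0)=1$ and $\beta'(0)=g(1)/f'(1)=\gamma$.
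\end{rmk}

\end{document}
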